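# The Computational Threshold for Multi-User Reinforcement Learning with Low Rank Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $N$ users share a linear MDP of dimension $d$, their reward matrix has rank $r$, and each user plays $T$ episodes. We determine, up to polynomial factors in $d$, how many users a polynomial time learner needs in order to bring the per-user regret down to $\sqrt T$ times a dimension free factor. The answer is $\sqrt T$. Above this threshold, an efficient algorithm succeeds with no reachability, isotropy, incoherence or diversity assumption. Below it, if the continuous learning with errors problem is exponentially hard, every efficient learner has per-user regret $d^{\Omega(1)}\sqrt T$ at some constant rank. This holds with a single state, one fixed action set common to all users, and a known isotropic exploration policy. The obstacle is purely computational: for single state problems, an unbounded learner needs only $\mathrm{poly}(d)\log T$ users.

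## 1 Introduction

When many users face one environment and their rewards span a small subspace, each user ought to pay only for the few coordinates that describe her. Nagaraj et al. (2022) made this precise for episodic reinforcement learning (RL). For linear MDPs with deterministic rewards and an isotropic exploration policy, their per-user sample complexity scales with the rank $r$ rather than the dimension $d$. Their algorithm is not known to run in polynomial time, and they leave the computational side open.

This work asks when the benefit of collaboration is available to an efficient learner. We keep their shared dynamics and their freedom to choose the next user. We allow noisy rewards, and we charge the learner for every episode.

**Motivation** A recommender can learn what its users have in common in two ways. It can set some users aside and show them exploratory content. Or it can serve everyone nearly optimally and pool what it sees along the way. The first costs regret linear in $T$, which is affordable only when it is spread over about $\sqrt T$ users. The second is far cheaper statistically, but each user then reveals only a few directions near her own optimum. We show that, in general, these fragments cannot be assembled in polynomial time.

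**Our Contributions**

a) **A Computational Lower Bound:** Under a lattice assumption, when $T\ge N^2d^{10}$, every polynomial time learner loses a power of $d$ in per-user regret at some constant rank. The users differ in nothing but their rewards.

b) **A Matching Algorithm:** For linear MDPs with unknown transitions and horizon $H$, we obtain per-user regret $\tilde O(r^{5/2}H^3\sqrt T+\mathrm{poly}(d,H)(1+T/N))$ in polynomial time. With a), this places the threshold at $N=\sqrt T$.

c) **The Price of Efficiency:** On fixed action sets, an efficient learner pays $(NT)^{2/3}$ in total regret for learning the representation, and the exponent $2/3$ cannot be lowered. An unbounded learner faces no threshold at $\sqrt T$.

### 1.1 Related Works

**Related Settings:** For multi-task linear bandits, Hu et al. (2021) obtain total regret $\tilde O(N\sqrt{drT}+d\sqrt{rNT})$ with an inefficient algorithm. They also prove a lower bound of order $Nr\sqrt T+d\sqrt{rNT}$. Yang et al. (2022) match it for ellipsoidal action sets and diverse tasks.

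Duong et al. (2024; 2026) drop diversity for sequential tasks on ellipsoids, the latter paper in polynomial time. Their bounds contain a term $(NT)^{2/3}$. They ask whether the gap to the lower bound can be closed and the ellipsoid removed. Under our assumption, no efficient algorithm does both. Guo and Moothedath (2026) continue the study of the model of Nagaraj et al. through low rank matrix recovery.

**Computational Lower Bounds:** Bairaktari et al. (2023) prove cryptographic hardness of multitask learning for a purpose-built concept class. Kane et al. (2022) give a computational-statistical gap for single-task RL. Gupte et al. (2024) derive hardness of sparse regression from lattice problems.

Our construction borrows two ideas. Replacing a periodic function by a polynomial on the bulk of a distribution goes back to Daniely (2016); see also Alman and Williams (2017). Lifting lattice samples to monomial features appears in Diakonikolas et al. (2022) and Tiegel (2023; 2024). In those learning problems the covariates are imposed on the learner. Here the learner chooses its own measurements, well conditioned ones are available, and the low rank model must hold exactly.

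### 1.2 Notation

We write $\|x\|_V=(x^\top Vx)^{1/2}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The standard normal density is $\varphi$. The letter $C$ denotes absolute constants. Auxiliary symbols are local to their sections. In the reduction, real numbers are carried to polynomially many bits, and we suppress the negligible rounding errors.

## 2 Problem Setting

**Linear MDP Setting** All users share a state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, an initial distribution and unknown transitions. A known embedding $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|\le1$. As in Jin et al. (2020),
$$P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle\quad(h<H),\qquad R_{hu}(s,a)=\langle\theta_{hu},\phi(s,a)\rangle\in[0,1],$$
with $\||\mu_h|(\mathcal S)\|\le\sqrt d$ and $\|\theta_{hu}\|\le\sqrt d$. Each reward is observed with independent $\mathcal N(0,1)$ noise.

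**Assumption (Lin) 2.1.** For each $h$, the vectors $\theta_{h1},\dots,\theta_{hN}$ span a space of dimension at most $r$, where $r\le d$ is known.

The learner repeatedly picks a user and a policy, until every user has played $T$ episodes. Let $V_u(\Pi)$ be the value of $\Pi$ for user $u$, let $V_u^*$ be the optimal value, and let $\Pi_{ut}$ be her $t$-th policy. The *per-user regret* is
$$\mathsf{Reg}=\frac1N\,\mathbb E\sum_{u=1}^N\sum_{t=1}^T\big(V_u^*-V_u(\Pi_{ut})\big).$$
A learner is *efficient* if its running time is at most a fixed power of $dHNT|\mathcal A|$, where the power does not depend on $r$. A *bandit instance* has $H=1$ and one state.

**Reward Free Exploration:** We use the following result.

**Fact 2.2** (Wang et al., 2020, Theorem 3.1 and Lemma 3.2). *There is a polynomial time procedure that plays policies $\Pi^1,\dots,\Pi^K$, ignores the rewards, and has the following guarantee. Let $\Lambda_h=I+\sum_{i\le K}\phi_h^i\phi_h^{i\top}$, where $\phi_h^i$ is the embedding seen at step $h$ of episode $i$. Let $\kappa=C\sqrt{d^3H^6\log(dHK/\delta)}$. With probability at least $1-\delta$:*

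1. *$\sup_\Pi\mathbb E_\Pi\sum_h\|\phi(S_h,A_h)\|_{\Lambda_h^{-1}}\le\kappa/\sqrt K$.*
2. *For every $w\in\mathbb R^{dH}$, a polynomial time planner returns a policy $\hat\Pi(w)$ that is $\kappa\|w\|/\sqrt K$-optimal for the rewards $\langle w_h,\phi\rangle$.*

The original statement concerns rewards in $[0,1]$. Signed rewards reduce to it by rescaling and appending a constant coordinate to $\phi$, which at most doubles $d$.

## 3 Connection to Lattice Problems

The continuous learning with errors (CLWE) problem of Bruna et al. (2021) asks us to distinguish two sources of samples $(g,b)\in\mathbb R^n\times\mathbb T$. In both, $g\sim\mathcal N(0,I_n)$.

- *Planted:* $b=\langle s,g\rangle+e$, where $e\sim\mathcal N(0,1)$. The secret $s$ is drawn once, uniformly from the sphere of radius $\sqrt{8\pi n}$.
- *Null:* $b$ is uniform and independent of $g$.

In the usual parametrization this is $\gamma=2\sqrt n$ and $\beta=(2\pi)^{-1/2}$. An algorithm *solves* CLWE if its advantage is at least $1/2$ for all large $n$.

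**Assumption (Exp) 3.1.** For some $c>0$, no randomized algorithm solves CLWE in time $2^{cn}$.

**Assumption (Sub) 3.2.** For every $c>0$, no randomized algorithm solves CLWE in time $2^{n^{1-c}}$.

Bruna et al. give a dimension preserving quantum reduction to CLWE from worst-case lattice problems. The best known algorithms for those problems take exponential time. Assumption 3.2 follows from Assumption 3.4 of Tiegel (2024), by adding noise.

The link to our problem is as follows. A few dimensions of the reward give each user a private menu of $m$ nearly optimal actions. A much weaker low rank signal, of size $\epsilon\approx\sqrt{m/T}$, selects the best action in each menu. CLWE makes this signal look unstructured *inside* the menus. Detecting it *outside* the menus takes about $\epsilon^{-2}\approx T$ plays, and a low regret learner can afford only about $N\sqrt T$ of these. Up to powers of $d$, the two counts meet at $N=\sqrt T$.

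## 4 The Algorithm

For a large constant $C_1$, set
$$\iota=\log(C_1dHNT),\qquad P=\lceil C_1dH\iota\rceil^6,\qquad K=P^{10}T,\qquad N_0=P^{22}.$$
We have not optimized these exponents. Choose $N_0$ users uniformly at random as *scouts*. Their episodes are used in Phases 1 and 2, and any left over are played arbitrarily. Exploring a few tasks fully, for the benefit of the rest, is also the strategy of Duong et al. (2024).

**Phase 1: Reward Free RL** Run the procedure of Fact 2.2 with $\delta=1/T$, using at most $T/3$ episodes of each scout.

**Phase 2: Querying the Scouts** Each scout $u$ plays two batches of $\lfloor T/3\rfloor$ episodes. Every episode uses a policy drawn uniformly from $\Pi^1,\dots,\Pi^K$. Let $z_{hu}$ and $z'_{hu}$ be the two batch averages of $K\Lambda_h^{-1/2}\phi(S_h,A_h)Y_h$, where $Y_h$ is the observed reward.

**Phase 3: Estimating the Reward Subspace** Let $\hat Q_h$ project onto the top $r$ eigenvectors of $\sum_u(z_{hu}z_{hu}'^\top+z'_{hu}z_{hu}^\top)$. Cross products of this kind are used by Duchi et al. (2022). Set
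$$\hat W=\prod_{h=1}^H\Lambda_h^{-1/2}\,\mathrm{range}(\hat Q_h)\subseteq\mathbb R^{dH}.$$

**Phase 4: Personalization** Write $\chi=(\phi(S_h,A_h))_{h\le H}$ for the embedding of a trajectory, and $Y$ for its total observed reward.

The routine $\mathsf{Learn}(W,B,b,T')$ takes a subspace $W$ of dimension $k$, a norm bound $B$, an error function $b(\chi)\ge0$ and a horizon $T'$. It works in orthonormal coordinates on $W$. Let $\xi$ be the projection of $\chi$ onto $W$, and give each episode the weight $\omega=1/(1+\sqrt{T'}\,b(\chi))$. With $\beta=C\sqrt{Hk\iota}$, the routine repeats the following block, a variant of the $\ell_1$ confidence method of Dani et al. (2008).

1. From its past episodes, compute $G=B^{-2}I+\sum\omega\xi\xi^\top$ and $\hat w=G^{-1}\sum\omega\xi Y$.
2. Play $\hat\Pi(w)$ once for each of the $2k$ vectors $w=\hat w\pm\beta\sqrt k\,G^{-1/2}e_i$.

Write $\mathsf{Solo}(T')=\mathsf{Learn}(\mathbb R^{dH},\sqrt{dH},0,T')$. Each user who is not a scout proceeds as follows.

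**Step 1:** Run $\mathsf{Solo}(T_1)$ for $T_1=\lceil T/P^2\rceil$ episodes. Let $\hat V$ be the average of $Y$.

**Step 2:** Run $\mathsf{Learn}(\hat W,P^3,\hat b,T)$, where $\hat b(\chi)=P^2\sum_h\|\chi_h\|_{\Lambda_h^{-1}}$. Stop early if, after some $t$ episodes of this step, their total observed reward is below $t\hat V-5P^2\sqrt T$.

**Step 3:** Run $\mathsf{Solo}(T)$ on any remaining episodes.

## 5 Main Results

### 5.1 Efficient Learners

**Theorem 5.1.** *Under Assumption 2.1, the algorithm of Section 4 is efficient and satisfies*
$$\mathsf{Reg}\le Cr^{5/2}H^3\iota^{3/2}\sqrt T+(CdH\iota)^C\Big(1+\frac TN\Big).$$

Our main theorem shows that the term $T/N$ reflects a real barrier.

**Theorem 5.2.** *Fix integers $p\ge1$ and $p'\ge2p+10$, and let $N=d^p$ and $T=d^{p'}$. Fix any efficient learner.*

*a) Under Assumption 3.1, there are constants $r$ and $\alpha>0$ with the following property. For infinitely many $d$, some bandit instance of rank at most $r$ forces*
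$$\mathsf{Reg}\ge d^\alpha\sqrt T.$$

*b) Under Assumption 3.2, for every $\nu\in(0,1)$ and infinitely many $d$, some bandit instance of rank at most $(\log d)^\nu$ forces*
$$\mathsf{Reg}\ge\exp\big((\log d)^{1-\nu}\big)\sqrt T.$$

*These instances have $\|\theta_u\|\le1$ and $|\mathcal A|=O(Nd)$. They also have a known policy under which, for every unit vector $z$,*
$$\mathbb E\big[\sqrt d\,|\langle z,\phi\rangle|-\tfrac d4\langle z,\phi\rangle^2\big]\ge\tfrac14.\tag{1}$$

**Remark 5.3.** Condition (1) is the isotropy assumption of Nagaraj et al. (2022), with $\zeta=\xi=1/4$. The learner need not estimate a low rank matrix. It may serve the users in any order, so the theorem covers both the parallel and the sequential protocols. The constants $r$ and $\alpha$ depend on $p$, on $p'$, and on the exponent of the running time.

### 5.2 The Threshold

The next bound is the benchmark which shows that the barrier is computational.

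**Theorem 5.4.** *If $N\ge d^7\log(2dT)$, a learner with unbounded computation achieves $\mathsf{Reg}\le C(r^{3/2}\sqrt T+d\log2T)$ on every bandit instance of rank at most $r$.*

Call a learner *dimension free* if, for every fixed $r$, it has $\mathsf{Reg}\le d^{o(1)}\sqrt T$ on bandit instances.

**Corollary 5.5.** *There is an absolute constant $c_0$ such that the following holds for $N=d^p$ and $T=d^{p'}$, with integers $p,p'\ge c_0$.*

1. *A dimension free learner always exists.*
2. *An efficient one exists if $p'\le2p-c_0$.*
3. *Under Assumption 3.1, no efficient one exists if $p'\ge2p+10$.*

This follows by substituting into Theorems 5.4, 5.1 and 5.2, respectively.

**Remark 5.6.** On bandit instances planning is exact, so running $\mathsf{Solo}$ for every user gives total regret $\tilde O(\mathrm{poly}(d)N\sqrt T)$. Also $\min(T,N\sqrt T)\le(NT)^{2/3}$. The better of this method and Theorem 5.1 therefore has total regret
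$$\tilde O\big(\mathrm{poly}(r)N\sqrt T+\mathrm{poly}(d)\,(N+(NT)^{2/3})\big).$$
An efficient learner with any exponent below $2/3$ here would be dimension free for $p'=2p+10$ and large $p$. Theorem 5.2 a) rules this out.

## 6 Obtaining Observations With Given Statistics

We first fix the parameters of the reduction. Let $\Gamma=6(p+2)$. Let $D$ be an even integer such that $\rho=D/n$ lies in $[n^{-1/(6\Gamma)},\rho_0]$, where $\rho_0$ is a small constant depending on $p$. Define
$$\ell=D\log\frac1\rho,\qquad d=\lfloor e^{6\ell}\rfloor,\qquad m=\big\lfloor e^{n\rho^{2\Gamma+3}}\big\rfloor,\qquad q=\Big\lceil\frac{(p+2)\log d}{\log m}\Big\rceil,\qquad N=d^p.$$
Asymptotics are taken as $n\to\infty$. Since $\Gamma\ge18$, we have $\log m\ge n^{0.6}$ and $q=O(\rho^{-2\Gamma-3})=O(n^{0.4})$. Hence
$$q=o(\log m),\qquad m^{-q}\le\frac1{Nd^2},\qquad m\le e^{\ell/100},\qquad Nd\le e^n.\tag{2}$$

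The reduction must generate rewards whose means depend on the unknown CLWE noise $e$. The next lemma does this without knowing $e$. For a bit $M$, define a density on $\mathbb T\times\mathbb R$ by
$$f_M(\omega,\xi)=\frac{1+\frac M2\cos\omega}{2\pi}\;\varphi\Big(\xi-\frac{\cos\omega}m\Big).$$
Under $f_M$ we have $\mathbb E\cos\omega=M/4$, and $\xi$ is a very noisy reading of $\cos\omega$.

**Lemma 6.1.** *Given $M$, one can sample $(\tau,\xi)\in\mathbb T\times\mathbb R$ in time $\mathrm{poly}(n)$ with the following property. For an independent $e\sim\mathcal N(0,1)$, the law of $(\tau+e,\xi)$ is within total variation $O(m^{-q})$ of $f_M$.*

## 7 Hiding a Matrix in Row-wise Linear Measurements

We now encode a matrix of bits $M\in\{0,1\}^{N\times m}$ as row-wise measurements of a low rank matrix. A Taylor polynomial of the cosine makes almost every entry linear in a lift of $s$. It fails on a few entries of each row, at positions the reduction does not know. We spend $2q$ further dimensions of rank so that each row can cancel its own failures.

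### 7.1 The Construction

Let $\Phi(g)=(g^J/\sqrt{J!})_{|J|\le D}$, indexed by multi-indices $J$. Let $\Phi_D(g)$ be the same vector with all coordinates $|J|<D$ set to zero. Let $c_i(b)$ be the $i$-th derivative of $z\mapsto\cos(b-z)$ at $0$. Let $\Psi(g,b)$ have coordinates $c_{|J|}(b)\,g^J/\sqrt{J!}$ for $|J|<D$, and zero for $|J|=D$.

Draw $\lambda_1,\dots,\lambda_m\sim\mathcal N(0,I_{2q})$. For each $(u,j)\in[N]\times[m]$:

1. Take $m^4$ fresh CLWE samples $(g_i,b_i)$. For each one, draw $(\tau_i,\xi_i)$ from Lemma 6.1 with the bit $M_{uj}$.
2. With $\mathrm{avg}_i$ denoting the average over these samples, set
$$x_{uj}=\frac1{2me^\ell}\Big(\mathrm{avg}_i\,\Psi(g_i,b_i+\tau_i),\ \ \lambda_j\otimes\mathrm{avg}_i\,\Phi_D(g_i)\Big),\qquad y_{uj}=m\cdot\mathrm{avg}_i\,\xi_i.$$
3. Replace $x_{uj}$ by $0$ if its norm exceeds $1$.

There are $\binom{n+D}D\le(2e/\rho)^D\le e^{2\ell}$ multi-indices, so we can pad $x_{uj}$ with zeros to length $d-1-2p$. The construction takes time $\mathrm{poly}(N,d)$.

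**Theorem 7.1.** *Under either source, and uniformly in $M$, the output $(x,y)$ is within total variation $o(1)$ of the corresponding marginal of an ideal triple $(x,F,y)$ with the following properties.*

1. *The entries $F_{uj}\in[-1,1]$ are independent, and the law of $F_{uj}$ depends only on $M_{uj}$. Given $(x,F)$, the $y_{uj}\sim\mathcal N(F_{uj},m^{-2})$ are independent.*
2. *Under the null source, $x$ is independent of $F$, and its law does not depend on $M$.*
3. *Under the planted source, with probability $1-o(1)$, there are vectors $\vartheta_1,\dots,\vartheta_N$ spanning at most $2q+1$ dimensions such that, for all $u,j$,*
$$\|\vartheta_u\|\le\sqrt d,\qquad|\langle\vartheta_u,x_{uj}\rangle-F_{uj}|\le\frac1{Nd},\qquad\Big|F_{uj}-\frac{M_{uj}}4\Big|\le\frac1{100}.$$

## 8 Discussion

On a fixed action set, low rank rewards make collaboration statistically possible once there are $\mathrm{poly}(d)\log T$ users. Under a lattice assumption, an efficient learner needs about $\sqrt T$ users, and this many suffice even for unknown linear MDPs.

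Some limits remain. The threshold is located only up to powers of $d$. The exponent $\alpha$ is small, and it shrinks as the allowed running time grows. Theorem 5.4 is proved only for bandit instances. Finally, the hard instances have more actions than users, so they do not settle the tabular problem.

## A Analysis - The Lower Bound

Take the parameters of Section 6, and let $T=d^{p'}\ge N^2d^{10}$. Put $\epsilon=\frac1{10}\sqrt{m/T}$, so that $\epsilon\le d^{-5}$. Draw $j_1,\dots,j_N$ independently and uniformly from $[m]$. Run the construction of Section 7.1 with $M_{uj}=\mathbb 1(j=j_u)$.

### A.1 The Instance

Identify user $u$ with digits $(u_1,\dots,u_p)\in\{0,\dots,d-1\}^p$. Define the unit vector
$$c_u=p^{-1/2}\big(\cos(2\pi u_i/d),\ \sin(2\pi u_i/d)\big)_{i\le p}\in\mathbb R^{2p}.$$
For $u\ne v$, we have $\langle c_u,c_v\rangle\le1-8/(pd^2)$. There are two kinds of actions.

- For each $(v,j)\in[N]\times[m]$, there is an action with $\phi(v,j)=(\frac1{\sqrt2},\frac12c_v,\frac12x_{vj})$.
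- For each $\varsigma$ in a 4-wise independent family of $O(d^2)$ vectors in $\{\pm1\}^{d-1}$, there is an action with $\phi(\varsigma)=(1,\varsigma)/\sqrt d$.

For uniform $\varsigma$ and a unit vector $z$, the variable $Z=\sqrt d\langle z,\phi(\varsigma)\rangle$ has $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. Hölder's inequality gives $\mathbb E|Z|\ge3^{-1/2}$, and (1) follows.

Call the actions $(u,\cdot)$ the *menu* of user $u$, and call all other actions *foreign* to her. Whenever item 3 of Theorem 7.1 holds, define
$$\theta_u=\Big(\frac1{\sqrt2},\ \frac{c_u}{4p},\ 2\epsilon\vartheta_u\Big).$$

**Lemma A.1.** *For large $n$, this is a bandit instance of rank at most $2q+2p+2$, with $\|\theta_u\|\le1$. The best action of user $u$ is $(u,j_u)$. Every other action has gap at least $\epsilon/5$, and every foreign action has gap at least $d^{-3}$.*

*Proof.* The bounds on rank and norm are immediate. The last $d-1$ coordinates of $\theta_u$ have $\ell_1$ norm at most $\sqrt{2p}/(4p)+2\epsilon d<1/\sqrt2$. Hence the actions $\varsigma$ have mean rewards in $[0,\sqrt{2/d}]$. Action $(v,j)$ has mean reward
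$$\frac12+\frac{\langle c_u,c_v\rangle}{8p}+\epsilon\langle\vartheta_u,x_{vj}\rangle\in[0,1].$$
If $v\neq u$, this is below the mean of $(u,j_u)$ by at least $(pd)^{-2}-2\epsilon\sqrt d\ge d^{-3}$. If $v=u$ and $j\ne j_u$, it is below by at least $\epsilon(\frac14-\frac2{100}-\frac2{Nd})\ge\epsilon/5$. ∎

### A.2 The Distinguisher

The distinguisher knows the actions but not $\vartheta$. It runs the learner on these actions and supplies rewards as follows.

For each $(u,j)$ it prepares a list of $T$ rewards, distributed as
$$\Big(\frac12+\frac1{8p}+\epsilon y_{uj}\Big)\mathbf 1+\mathcal N\big(0,\ I_T-\epsilon^2m^{-2}\mathbf 1\mathbf 1^\top\big).$$
The covariance is positive semidefinite because $\epsilon^2m^{-2}T\le1$. Successive plays of $(u,j)$ by user $u$ read successive entries of this list.

A foreign play is answered with mean $\langle\theta_u^0,\phi\rangle$ and standard Gaussian noise. Here $\theta_u^0=(\frac1{\sqrt2},\frac{c_u}{4p},0)$ is known.

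The run is aborted if the learner exceeds its time bound or requests more than $d^3\epsilon NT$ foreign plays in total. The *score* is $0$ after an abort. Otherwise it is the fraction of all $NT$ episodes in which the current user $u$ plays $(u,j_u)$. The distinguisher answers "planted" with probability equal to the score.

At a cost of $o(1)$, we analyze the ideal triple of Theorem 7.1. By item 1, given $(x,F)$, all list entries are independent, and those for $(u,j)$ have law $\mathcal N(\frac12+\frac1{8p}+\epsilon F_{uj},1)$.

**Lemma A.2.** *Under the null source, the expected score is at most $0.1+o(1)$.*

*Proof.* Fix $u$. Draw $F^0_1,\dots,F^0_m$ from the law for bit $0$, and $F^1$ from the law for bit $1$, all independently. Realize row $u$ of $F$ by replacing $F^0_{j_u}$ with $F^1$. Condition on these variables, on $x$, and on the other rows of $F$. By items 1 and 2 of Theorem 7.1, $j_u$ is still uniform.

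Let $\mathbb P_j$ be the law of the run when $j_u=j$, and let $\mathbb P_0$ be its law when no entry is replaced. Let $n_j$ count the plays of $(u,j)$ by user $u$. The chain rule gives $\mathsf{KL}(\mathbb P_0\|\mathbb P_j)\le2\epsilon^2\mathbb E_0n_j$. Since $\sum_jn_j\le T$, Pinsker's and Jensen's inequalities give
$$\frac1m\sum_j\frac{\mathbb E_jn_j}T\le\frac1m+\frac\epsilon m\sum_j\sqrt{\mathbb E_0n_j}\le\frac1m+\epsilon\sqrt{\frac Tm}=\frac1m+\frac1{10}.$$
Now average over $u$. ∎

**Lemma A.3.** *Suppose the learner has $\mathsf{Reg}\le\sqrt{mT}/500$ on all instances of Lemma A.1. Then, under the planted source, the expected score is at least $0.88-o(1)$.*

*Proof.* Condition on $(j_u)_u$ and on a pair $(x,F)$ satisfying item 3 of Theorem 7.1. Compare the simulated run with a true run on the instance of Lemma A.1, using the same abort rule in both.

The means differ by at most $\epsilon/(Nd)$ on menu plays and by at most $2\epsilon\sqrt d$ on foreign plays. The KL divergence between the two runs is therefore at most
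$$NT\cdot\frac{\epsilon^2}{(Nd)^2}+d^3\epsilon NT\cdot2\epsilon^2d\ \le\ \frac m{d^2}+\frac{m^{3/2}d^4N}{\sqrt T}=o(1).$$
The last step uses $T\ge N^2d^{10}$ and (2). So it suffices to bound the score of the true run.

Its total expected regret is at most $\epsilon NT/50$. By Lemma A.1, the expected fraction of suboptimal plays is at most $1/10$. The expected number of foreign plays is at most $d^3\epsilon NT/50$, so an abort has probability at most $1/50$. ∎

*Proof of Theorem 5.2.* Suppose that the hypothesis of Lemma A.3 holds for all large $n$. By Lemmas A.2 and A.3, the distinguisher then solves CLWE. Its running time is at most
$$d^{C'}\le\exp\big(6C'n\rho\log(1/\rho)\big),$$
where $C'$ depends only on $p$, $p'$ and the learner's exponent.

For a), choose $D$ so that $\rho$ tends to a constant small enough to make this time less than $2^{cn}$. This contradicts Assumption 3.1. Hence $\mathsf{Reg}>\sqrt{mT}/500$ on some instance for infinitely many $n$. With this choice of $\rho$, the integer $q$ is bounded and $\log m/\log d$ is bounded away from zero. This gives the constants $r$ and $\alpha$.

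For b), take $\rho=(1+o(1))n^{-c}$ with $c=\nu/(10\Gamma)$. The time is at most $2^{n^{1-c/2}}$, which contradicts Assumption 3.2. Here $n^{1-c}\le\log d\le n$, $q=O(n^{\nu/4})$ and $\log m\ge n^{1-\nu/4}$. These give the stated rank and regret. ∎

## B Analysis - The Efficient Algorithm

We may assume $N\ge N_0$ and $T\ge P^8$. Otherwise the bound of Theorem 5.1 exceeds $HT$, and any policies will do. Throughout, "with high probability" means with probability $1-O(1/T)$. The failure events add $O(H)$ to the regret.

Let $A_h=\sum_{i\le K}\mathbb E_{\Pi^i}[\phi(S_h,A_h)\phi(S_h,A_h)^\top]$.

**Lemma B.1.** *With high probability, $A_h\preceq P\Lambda_h$ and $\|\Lambda_h^{-1/2}(\Lambda_h-A_h)\|\le P$ for all $h$.*

*Proof.* Drop the index $h$. For unit vectors $v,w$, the terms $\langle v,\phi^i\rangle\langle w,\phi^i\rangle$ are bounded by $1$. Their conditional second moments sum to at most $v^\top Av\le K$. Apply Freedman's inequality, with a union bound over dyadic values of this sum and over a $1/K$-net of the sphere. With $\gamma=Cd\iota$, we get for all unit $v,w$
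$$|v^\top(\Lambda-I-A)w|\le\sqrt{\gamma\,v^\top Av}+\gamma.$$
Taking $w=v$ and using $\Lambda\succeq I$ gives $v^\top Av\le2v^\top\Lambda v+3\gamma\le5\gamma\|v\|_\Lambda^2$. Substituting back gives $|v^\top(\Lambda-A)w|\le5\gamma\|v\|_\Lambda$. Finally, $5\gamma\le P$. ∎

From now on, condition on Phase 1 data for which Fact 2.2 and Lemma B.1 hold. Note that $\kappa\le P$. These data are independent of the identities of the scouts, since Phase 1 ignores rewards.

For every user, put $\bar z_{hu}=\Lambda_h^{-1/2}A_h\theta_{hu}$. Call $u$ *typical* if $\|(I-\hat Q_h)\bar z_{hu}\|\le P^2/2$ for all $h$.

**Lemma B.2.** *The expected fraction of users who are not typical is at most $P^{-2}$.*

*Proof.* Fix $h$ and the set of scouts. Write $\mathrm{avg}$ for the average over scouts. We have $z_u=\bar z_u+\eta_u$ and $z'_u=\bar z_u+\eta'_u$, with independent centered errors. Since $\mathbb E[Y_h^2\mid S_h,A_h]\le2$, Lemma B.1 bounds their covariances by $\sigma^2I$, where $\sigma^2=8KP/T=8P^{11}$. Define
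$$\Sigma=\mathrm{avg}\,\bar z_u\bar z_u^\top,\qquad S=\mathrm{avg}\,(\Sigma^{+})^{1/2}\bar z_u\frac{(\eta_u+\eta'_u)^\top}2,\qquad E=\mathrm{avg}\,\eta_u\eta_u'^\top.$$
The matrix $\Sigma$ has rank at most $r$. Hence $\mathbb E\|S\|_F^2\le rd\sigma^2/N_0$. Also $\mathbb E\|E\|_F\le d\sigma^2/\sqrt{N_0}$.

The projector $\hat Q$ minimizes $\mathrm{avg}\,z_u^\top(I-Q)z'_u$ over projectors $Q$ of rank $r$. Compare it with one whose range contains that of $\Sigma$. With $L=\mathrm{avg}\,\|(I-\hat Q)\bar z_u\|^2$, Cauchy-Schwarz gives
$$L\le2\sqrt L\,\|S\|_F+\sqrt{2r}\,\|E\|_F.$$
Thus $L\le4\|S\|_F^2+2\sqrt{2r}\|E\|_F$, and $\mathbb EL\le7d^2\sigma^2/\sqrt{N_0}\le P^{12}/\sqrt{N_0}$. By Markov's inequality, the expected fraction of scouts that violate the condition at step $h$ is at most $4P^8/\sqrt{N_0}$.

The sets $\{z:z^\top(I-Q)z>P^4/4\}$ have VC dimension at most $d^2+1$. The scouts are a uniform sample of the users. So the expected largest deviation between scout and population frequencies is at most $Cd/\sqrt{N_0}$. Summing over $h$ gives at most $P^9/\sqrt{N_0}=P^{-2}$. ∎

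Write $\theta_u=(\theta_{hu})_h$, so that $Y=\langle\theta_u,\chi\rangle+\mathcal N(0,H)$.

**Lemma B.3.** *Let $T'\le T$ and $1\le B\le P^3$. Suppose that $0\le b\le\sqrt{T'}$ and $\sup_\Pi\mathbb E_\Pi b\le T'^{-1/2}$. Suppose also that some $\theta'\in W$ has $\|\theta'\|\le B$ and $|\langle\theta_u-\theta',\chi\rangle|\le b(\chi)$ for all $\chi$. Then, with high probability, the regret of $\mathsf{Learn}(W,B,b,T')$ over $T'$ episodes is at most*
$$C\iota^{3/2}\big(k^{5/2}\sqrt{HT'}+k^4HB\big).$$

*Proof.* We use the multiplicative form of Freedman's inequality. For adapted variables in $[0,R]$, with high probability, their sum is at most twice the sum of their conditional means plus $CR\iota$, and conversely. It gives $\sum b\le C\iota\sqrt{T'}$. Therefore
$$\sum\omega b^2\le C\iota,\qquad\sum1/\omega\le C\iota T'.\tag{3}$$

The error $\|\hat w-\theta'\|_G$ has three parts. The regularizer contributes at most $1$. The misspecification contributes at most $(\sum\omega b^2)^{1/2}$. The noise contributes at most $\sqrt{H\log(T^2\det(B^2G))}$, at all times, by Theorem 1 of Abbasi-Yadkori et al. (2011). Since $\log\det(B^2G)\le Ck\iota$, we have $\|\hat w-\theta'\|_G\le\beta$ in every block.

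Fix a block, and let $w_1,\dots,w_{2k}$ be its vectors. Their convex hull contains $\theta'$ and has diameter $2\beta\sqrt k$ in $\|\cdot\|_G$. In particular $\|w_i\|\le3\beta\sqrt kB\le P^4$. So the planning error is at most $P^5/\sqrt K\le\delta:=T'^{-1/2}$.

Let $x_i$ be the mean of $\xi$ under $\hat\Pi(w_i)$, and let $x^*$ be its mean under an optimal policy. Put $\Delta=2\beta\sqrt k\max_i\|x_i\|_{G^{-1}}$. Choose $i'$ with $\langle\theta',x^*\rangle\le\langle w_{i'},x^*\rangle$. For every $i$,
$$V_u^*\le\langle w_{i'},x_{i'}\rangle+2\delta\le\langle w_i,x_{i'}\rangle+\Delta+2\delta\le\langle w_i,x_i\rangle+\Delta+3\delta\le V_u(\hat\Pi(w_i))+2\Delta+4\delta.$$
Now $\|x_i\|_{G^{-1}}$ is at most the conditional mean of $\|\xi\|_{G^{-1}}$ in episode $i$, and $\|\xi\|_{G^{-1}}\le B\sqrt H$. An incomplete last block costs at most $2kH$. Applying Freedman's inequality again bounds the regret by
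$$C\beta k^{3/2}\Big(\sum\|\xi\|_{G^{-1}}+B\sqrt H\iota\Big)+4\sqrt{T'}+2kH,$$
where the sum runs over episodes in complete blocks.

Let $s$ be the sum of $\omega\|\xi\|^2_{G^{-1}}$ over a block. That block multiplies $\det G$ by at least $1+s$, so $\sum_{\rm blocks}\min(1,s)\le Ck\iota$. Blocks with $s>1$ thus contribute at most $Ck^2B\sqrt H\iota$ to $\sum\|\xi\|_{G^{-1}}$. By Cauchy-Schwarz and (3), the other blocks contribute at most $C\iota\sqrt{kT'}$. ∎

*Proof of Theorem 5.1.* Every phase runs in polynomial time. The scouts add at most $HN_0T/N$ to $\mathsf{Reg}$.

Fix another user. By Lemma B.3, $\mathsf{Solo}(T')$ has regret at most $P\sqrt{T'}$. With high probability, in each step and for all $t$, the first $t$ observed returns sum to within $P\sqrt t$ of the sum of the values of the policies played. So Step 1 costs at most $2\sqrt T$, and $|\hat V-V_u^*|\le2P^2/\sqrt T$. The stopping rule then limits the regret of Step 2 to $9P^2\sqrt T$. Step 3 costs at most $P\sqrt T$. Thus the user's regret is at most $12P^2\sqrt T$, whether or not she is typical. By Lemma B.2, the users who are not typical add $O(\sqrt T)$ to $\mathsf{Reg}$.

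For a typical user, set $\theta'_h=\Lambda_h^{-1/2}\hat Q_h\bar z_{hu}$, so that $\theta'\in\hat W$. By Lemma B.1,
$$\|\theta'_h-\theta_{hu}\|_{\Lambda_h}\le P^2/2+P\sqrt d\le P^2.$$
Hence $\|\theta'\|\le P^3$ and $|\langle\theta_u-\theta',\chi\rangle|\le\hat b(\chi)$. Moreover $\hat b\le HP^2\le\sqrt T$, and Fact 2.2 gives $\mathbb E_\Pi\hat b\le P^3/\sqrt K\le T^{-1/2}$.

So Lemma B.3 applies with $k=rH$. Its second term is at most $P^4\le\sqrt T$. Step 2 therefore has regret at most $Cr^{5/2}H^3\iota^{3/2}\sqrt T\le P\sqrt T$. Its observed reward stays above $t\hat V-2P^2\sqrt T-2P\sqrt T$, so it never stops early. ∎

## C Analysis - Unbounded Computation

*Proof of Theorem 5.4.* Assume $T\ge d$, since otherwise the claim is trivial. We combine barycentric spanners (Awerbuch and Kleinberg, 2008) with an induction over gap estimates, in the style of Simchi-Levi and Xu (2022). Recall that a finite set of vectors spanning $k$ dimensions contains $k$ vectors that express all the others with coefficients in $[-1,1]$.

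Epoch $l\ge1$ has $t=4d\cdot2^l$ episodes per user, and the last epoch is truncated. Put $\eta=\sqrt{r^3/t}$. Each user has true gaps $\Delta(a)$ and holds estimates $\hat\Delta(a)\in[0,1]$ with minimum zero. Initially $\hat\Delta=0$.

Let $\omega_a=\eta/(\eta+\hat\Delta(a))$ and $\tilde\phi_a=\sqrt{\omega_a}\,\phi(a)$. To *probe $a$ at level $t'$*, play it $\lceil t'\omega_a\rceil$ times, rescale the average, and add Gaussian noise to obtain a sample of $\mathcal N(\langle\theta_u,\tilde\phi_a\rangle,1/t')$. The estimated gaps of these plays sum to at most $t'\eta+1$.

**Step 1: The subspace.** Each user probes a spanner of her vectors $\tilde\phi_a$ at level $t/(4d)$. After rescaling, she observes $Y_u=Z_u\theta_u+\mathcal N(0,I)$. Here $Z_u$ has at most $d$ rows and $\|Z_u\|\le\sqrt t$.

Let $\mathcal W$ consist of all spans of $r$ vectors from a $1/(td^2)$-net of the sphere. Then $\log|\mathcal W|\le Cd^2\log(2dT)$. For $W\in\mathcal W$, let $Q_{uW}$ project onto $(Z_uW)^\perp$, and define
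$$L(W)=\sum_u\|Q_{uW}Z_u\theta_u\|^2,\qquad\hat L(W)=\sum_u\big(\|Q_{uW}Y_u\|^2-\mathrm{tr}\,Q_{uW}\big).$$
Some $W\in\mathcal W$ has $L(W)\le N/d^2$.

The difference $\hat L(W)-L(W)$ is a Gaussian of variance $4L(W)$ plus a centered $\chi^2$ variable with at most $Nd$ degrees of freedom. So with probability at least $1-4|\mathcal W|e^{-\gamma}$, for all $W$,
$$|\hat L(W)-L(W)|\le2\sqrt{2\gamma L(W)}+2\sqrt{Nd\gamma}+2\gamma.$$
On this event the minimizer $\hat W$ of $\hat L$ has $L(\hat W)\le C(N/d^2+\sqrt{Nd\gamma}+\gamma)$. Integrating the tail and using $N\ge d^7\log(2dT)$ gives $\mathbb EL(\hat W)\le CN/d^2$.

Let $\theta'_u\in\hat W$ minimize $\|Z_u(\theta_u-\theta_u')\|$, and put $\zeta_u=\max_a|\langle\theta_u-\theta'_u,\tilde\phi_a\rangle|$. The spanner property gives $\sum_u\zeta_u^2\le4d^2L(\hat W)/t$. Hence $\frac1N\sum_u\mathbb E\zeta_u^2\le C/t$.

**Step 2: The coordinates.** Each user takes a spanner of the projections of her $\tilde\phi_a$ onto $\hat W$, and probes its at most $r$ actions at level $t/(4r)$. For each $a$, she combines the results with the spanner coefficients, divides by $\sqrt{\omega_a}$, and clips to $[0,1]$. Call the result $\hat R(a)$.

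Its error is at most $\varrho_u/\sqrt{\omega_a}$, where $\varrho_u$ is $(r+1)\zeta_u$ plus the sum of the absolute probe noises. Thus $\frac1N\sum_u\mathbb E\varrho_u^2\le Cr^3/t=C\eta^2$.

The two steps use at most $t/2+2d\le t$ episodes. The rest go to an action with $\hat\Delta(a)=0$. The new estimates are $\hat\Delta'(a)=\max\hat R-\hat R(a)$.

**Step 3: The induction.** Suppose that $\Delta\le2\hat\Delta+e_u$ and $\hat\Delta\le2\Delta+e_u$ on all actions. This holds initially with $e_u=1$. By the AM-GM inequality,
$$|\hat R(a)-R_u(a)|\le\frac{\eta+\hat\Delta(a)}{16}+\frac{4\varrho_u^2}\eta\le\frac{\Delta(a)}8+s_u,\qquad s_u:=\frac{\eta+e_u}{16}+\frac{4\varrho_u^2}\eta.$$
It follows that $|\max\hat R-\max R_u|\le s_u$, and so $|\hat\Delta'-\Delta|\le\Delta/8+2s_u$. Both inequalities therefore persist with $e'_u=4s_u$.

Let $\bar e_l$ be the expected average of $e_u$ in epoch $l$. We have shown $\bar e_{l+1}\le\bar e_l/4+C\eta$, which gives $\bar e_l\le4^{1-l}+C\eta$. The per-user regret of the epoch is at most
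$$2(t\eta/2+2d)+t\bar e_l\le C\big(\sqrt{r^3t}+d\big).$$
Summing over the epochs completes the proof. ∎

## D Deferred Proofs

### D.1 Proof of Lemma 6.1

Write $\varphi(\xi-m^{-1}\cos\omega)=\varphi(\xi)e^U$, where
$$U=\frac{\xi\cos\omega}m-\frac{\cos^2\omega}{2m^2}.$$
For a trigonometric polynomial in $\omega$, let $\|\cdot\|_*$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative and dominates the supremum norm. If $|\xi|\le\sqrt m$, then $U$ has degree $2$ and $\|U\|_*\le m^{-1/3}$. Define
$$\tilde f(\omega,\xi)=\mathbb 1(|\xi|\le\sqrt m)\,\frac{\varphi(\xi)}{2\pi}\sum_{i=0}^{3q-1}\Big(1+\frac M2\cos\omega\Big)\frac{U^i}{i!}.$$
The Taylor remainder of $e^U$ is at most $2m^{-q}$. The mass of $f_M$ on $|\xi|>\sqrt m$ is at most $2e^{-m/8}\le m^{-q}$. Hence $\|\tilde f-f_M\|_{L^1}\le3m^{-q}$.

Adding an independent $\mathcal N(0,1)$ variable to the first argument multiplies the $k$-th Fourier coefficient by $e^{-k^2/2}$. Let $h$ be obtained from $\tilde f$ by multiplying that coefficient by $e^{k^2/2}$ instead. We check that $h\ge0$.

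The term $i=0$ of the sum becomes $1+\frac M2\sqrt e\cos\tau$, which lies in $[0.17,1.83]$. A term with $i\ge1$ has degree at most $2i+1$. Its new norm is therefore at most
$$\tfrac32e^{(2i+1)^2/2}m^{-i/3}\le\tfrac32\big(e^{14q}m^{-1/3}\big)^i.$$
These bounds sum to $o(1)$, because $q=o(\log m)$. Thus $0\le h\le2\cdot\varphi(\xi)/(2\pi)$, and $\int h=\int\tilde f=1+O(m^{-q})$.

Sample $(\tau,\xi)$ from $h/\int h$ by rejection from the density $\varphi(\xi)/(2\pi)$. Stopping after $n^2$ trials causes an error $e^{-\Omega(n^2)}=o(m^{-q})$. Adding the Gaussian to $\tau$ turns $h/\int h$ into $\tilde f/\int\tilde f$, which is within $O(m^{-q})$ of $f_M$. ∎

### D.2 Proof of Theorem 7.1

**The ideal triple.** For each sample, put $\omega_i=\tau_i+e_i$. Under the planted source, $e_i$ is the CLWE noise, so $b_i+\tau_i=\langle s,g_i\rangle+\omega_i$. Under the null source, let $e_i$ be an auxiliary independent standard Gaussian. In that case $b_i+\tau_i$ is uniform and independent of $(g_i,\omega_i,\xi_i)$.

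In both cases, replace the law of every pair $(\omega_i,\xi_i)$ by $f_{M_{uj}}$. By Lemma 6.1 and (2), the total variation cost is $O(Nm^5\cdot m^{-q})=o(1)$.

Set $F_{uj}=\mathrm{avg}_i\cos\omega_i$. Now each $\xi_i-m^{-1}\cos\omega_i$ is a standard Gaussian independent of $(x,F)$. So $y_{uj}-F_{uj}$ is Gaussian with variance $m^2/m^4$. Items 1 and 2 follow. The last bound of item 3 follows from Hoeffding's inequality and a union bound.

**Linearization.** Consider the planted source, and write $z_i=\langle s,g_i\rangle$. For vectors $w_u\in\mathbb R^{2q}$ chosen below, define
$$\vartheta_u=2me^\ell\big(\Phi(s),\ w_u\otimes\Phi(s)\big).$$
These vectors span at most $2q+1$ dimensions.

Whenever $\|g\|^2\le26n$, we have
$$\|\Phi(g)\|^2=\sum_{k\le D}\frac{\|g\|^{2k}}{k!}\le(26e/\rho)^D\le e^{2\ell}.$$
This applies to $s$, since $8\pi<26$. It fails for a given sample with probability at most $e^{-10n}$, and there are at most $e^n$ samples. Also, with probability $1-o(1)$, all $\|\lambda_j\|\le m$. On these events every $\|x_{uj}\|\le1$, so step 3 of the construction changes nothing.

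The multinomial theorem gives $\sum_{|J|=k}s^Jg^J/J!=\langle s,g\rangle^k/k!$. Hence $\langle\Phi(s),\Psi(g_i,b_i+\tau_i)\rangle$ is the Taylor polynomial of degree $D-1$ of $z\mapsto\cos(b_i+\tau_i-z)$, evaluated at $z_i$. The function itself equals $\cos\omega_i$ at that point. Since $D$ is even, the remainder is at most $z_i^D/D!$ in absolute value. Therefore
$$\langle\vartheta_u,x_{uj}\rangle=F_{uj}+E_{uj}+\langle w_u,\lambda_j\rangle G_{uj},\qquad|E_{uj}|\le G_{uj}:=\mathrm{avg}_i\,\frac{z_i^D}{D!}.\tag{4}$$

**Few entries are exceptional.** Call $(u,j)$ *exceptional* if one of its samples has $|z_i|>D\rho^\Gamma/e$. For any other entry, $D!\ge(D/e)^D$ gives
$$G_{uj}\le\rho^{\Gamma D}=e^{-\Gamma\ell}\le\frac1{Nd^2}.\tag{5}$$
Given $s$, the $z_i$ are independent with law $\mathcal N(0,8\pi n)$. For small $\rho_0$, each exceeds the threshold with probability at most
$$2\exp\Big(-\frac{n\rho^{2\Gamma+2}}{16\pi e^2}\Big)\le m^{-6}.$$
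So entries are exceptional independently, each with probability at most $m^{-2}$. Let $\mathcal E_u$ be the set of exceptional $j$ in row $u$. Then $\mathbb P(|\mathcal E_u|\ge q)\le m^q\cdot m^{-2q}$. By (2), with probability $1-o(1)$, every row has $|\mathcal E_u|<q$.

**Cancelling the exceptions.** The sets $\mathcal E_u$ are independent of $\lambda_1,\dots,\lambda_m$. For $j\in\mathcal E_u$, let $\lambda_{uj}^\perp$ be the component of $\lambda_j$ orthogonal to $\{\lambda_{j'}:j'\in\mathcal E_u\setminus\{j\}\}$. Given those vectors, it is a standard Gaussian in at least $q$ dimensions. So its norm is below $1/m$ with probability at most $m^{-q}$. Since $Nqm^{-q}=o(1)$, we may assume this never happens. Choose
$$w_u=-\sum_{j\in\mathcal E_u}\frac{E_{uj}}{G_{uj}}\cdot\frac{\lambda_{uj}^\perp}{\|\lambda_{uj}^\perp\|^2}.$$
Then $\|w_u\|\le qm$, and $\langle w_u,\lambda_j\rangle=-E_{uj}/G_{uj}$ for every $j\in\mathcal E_u$.

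By (4), $\langle\vartheta_u,x_{uj}\rangle=F_{uj}$ exactly on the exceptional entries. On all other entries, (4) and (5) bound the difference by $(1+qm^2)/(Nd^2)\le1/(Nd)$. Finally, (2) gives $\|\vartheta_u\|\le4qm^2e^{2\ell}\le\sqrt d$. This proves item 3. ∎
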